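\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{A power--computation trade-off for checking partially parametric single-index models with Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Adaptive-to-model tests aim to be omnibus, cheap to compute and free of the curse of dimensionality. We study how far these aims are compatible. The $p$ covariates are standard normal, and the error is independent of them with an unknown law. The departure from a smooth null model is a bounded function of a fixed number of indices, lying in a Gaussian Sobolev ball of smoothness $s$ and radius $L$. The sample size is $n=p^\kappa$ with $p\to\infty$ and $\kappa\le p^{o(1)}$, and the constants below refer to the limit of large $\kappa$. First, we find the asymptotically largest link in this class whose first $k$ inverse moments carry no information. Second, for $0\le\delta<1$, we show that departures of size just below $L\{(1-\delta)/(4\kappa)\}^{s/2}$ can escape every statistical query test with $\exp(p^{\delta+o(1)})$ queries, and cause negligible drift in every U-statistic of order $p^{\delta+o(1)}$. Third, if the null model can be fitted efficiently, a test with running time $\exp(p^{\delta+o(1)})$ detects all departures just above this size. For $\delta=0$ a quadratic form suffices. Without index structure, the minimax radius over all tests is $L(2\kappa)^{-s/2}$. Thus, by these measures of computation, the index structure is worth a squaring of the sample size at polynomial cost, although exhaustive search turns it into a polynomial rate.

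\section{Introduction}

Let $Y$ be a response and $Z=(X,W)\in\R^{p_1+p_2}$ a covariate vector, where $p=p_1+p_2$ is large and $p_2$ is fixed. The partially parametric single-index model states that
\begin{equation}\label{null}
Y=G(\beta^\top X,W,\theta)+\epsilon .
\end{equation}
Here $G$ is given, $(\beta,\theta)$ is unknown, and $\epsilon$ is a centred error that is independent of $Z$. We wish to check (\ref{null}) against
\begin{equation}\label{alt}
Y=G(\beta^\top X,W,\theta)+g(B^\top X,W)+\epsilon,
\end{equation}
where the smooth function $g$ and the $p_1\times q$ matrix $B$ with orthonormal columns are unknown. The case $q=p_1$ imposes no index structure.

Local smoothing tests, such as that of Zheng (1996), and global smoothing tests, such as those of Bierens (1982) and Stute (1997), lose power quickly as $p$ grows. Without index structure some loss is unavoidable. See Guerre and Lavergne (2005) for optimal rates with fixed $p$, and Ingster and Suslina (2005) for growing dimension in the white noise model. Projection methods average or optimise over directions (Escanciano, 2006; Lavergne and Patilea, 2008), but a search over directions is expensive. Stute and Zhu (2002) use only the fitted direction, which gives a cheap test that is not omnibus.

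Guo et al.\ (2016) proposed to estimate $B$ and $q$ by sufficient dimension reduction and then to test along the estimated directions. Zhu et al.\ (2015) developed this adaptive-to-model approach for (\ref{null}), using inverse regression, an eigenvalue ratio and a residual-marked empirical process. They sought a test that is omnibus, is little affected by $p$, and costs far less than projection pursuit. Tan and Zhu (2019) and Tan et al.\ (2026) continued the search for such tests with a diverging number of covariates. Behind this work lies a quantitative question. How small a departure of the form (\ref{alt}) can be detected uniformly over smooth links, at a given computational cost?

For a \emph{fixed} link and Gaussian covariates, much is known. Damian et al.\ (2024) call the order $k^*$ of the first informative inverse moment the generative exponent. They show that about $p^{k^*/2}$ observations are needed by statistical query and low-degree methods, and suffice for an efficient algorithm. Latourelle-Vigeant and Misiakiewicz (2026) treat multi-index models, and Defilippis et al.\ (2026) treat weak signals. Damian et al.\ (2024) also construct smooth links with any prescribed exponent, by moving level sets along a differential equation. This is the closest earlier result. To our knowledge it comes with no bound on the derivatives of the link, and so it gives no rate over a smoothness class.

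Two other lines of work are quantitative but do not settle the question. Periodic links are hard to learn at high frequency (Song et al., 2021). However, $\cos(\omega\,b^\top X)$ has a quadratic Hermite component, which can be detected unless $\omega^2$ is at least of order $\log(n/p)$. The resulting bound tends to zero even when $n$ is a power of $p$. The duality method of Diakonikolas et al.\ (2021) gives lower bounds for agnostic learning, but it uses noise whose law depends on the covariates. This is excluded in (\ref{alt}).

The present paper answers the question for standard normal covariates, an unknown error law, a smooth null family that can be fitted efficiently, and bounded $g$ in a Gaussian Sobolev ball of smoothness $s$ and radius $L$. Let $p\to\infty$, and let $\kappa=\log n/\log p$ be large but at most $p^{o(1)}$. The critical $L^2$ distances from the null model are as follows.
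\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Alternatives & Computation & Critical distance\\
\hline
no index structure & polynomial or unlimited & $L(2\kappa)^{-s/2}$\\
fixed $q$ & polynomial & $L(4\kappa)^{-s/2}$\\
fixed $q$ & $\exp(p^{\delta+o(1)})$, $0\le\delta<1$ & $L\{(1-\delta)/(4\kappa)\}^{s/2}$\\
fixed $q$ & unlimited & at most $n^{-c}$\\
\hline
\end{tabular}
\end{center}
The first three entries hold up to a factor that tends to one as $\kappa$ grows. All upper bounds are attained by explicit tests. The lower bounds in the second and third rows are proved for two standard proxies for limited computation, namely statistical query tests and statistics of low order. They are not statements about all algorithms.

In this sense, dimension reduction improves the critical distance only by the factor $2^{s/2}$ at polynomial cost. When $n$ is a power of $p$, a fixed smooth departure remains undetected. The main step is to solve an extremal problem for inverse regression: how large can a smooth link be if its first $k$ inverse moments are uninformative?

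Section 2 treats this problem. Section 3 formulates the hypotheses and gives the lower bounds. Section 4 constructs the tests and studies their power, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{Smooth links and inverse moments}

\subsection{A brief review on Hermite expansions}

Let $U$ be a standard normal vector with density $\varphi$, and put $\|u\|^2=Eu(U)^2$. Let $h_j$ be the orthonormal Hermite polynomials and $h_\alpha$ their tensor products. Write $u=\sum_{j\ge0}u_j$, where $u_j$ is the Hermite component of total degree $j$, and put
\[
\Pi_tu=\sum_{j\le t}u_j,\qquad \|u\|_{(s)}^2=\sum_{j\ge1}j^s\|u_j\|^2\quad(s>0).
\]
For example, $\|u\|_{(1)}^2=E|\nabla u(U)|^2$. In general,
\begin{equation}\label{tail}
\|u\|_{(s)}^2\le C_s\sum_{r=1}^{\lceil s\rceil}E|\nabla^ru(U)|^2,
\qquad \|u-\Pi_tu\|\le t^{-s/2}\|u\|_{(s)}.
\end{equation}
The norms of $u(B^\top\cdot)$ and $u$ agree when $B^\top B=I$. We also use hypercontractivity: a polynomial $P$ of degree at most $k$ satisfies $\{EP(U)^4\}^{1/2}\le3^k\|P\|^2$. See Janson (1997) for these facts.

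A link $g$ has generative exponent greater than $k$ if
\begin{equation}\label{silent}
E\{P(U)\mid g(U)\}=EP(U)\quad\text{for every polynomial $P$ of degree at most $k$.}
\end{equation}
For centred $g$ this implies $\Pi_kg=0$. It is much stronger, because it imposes moment equations on every level set of $g$.

\subsection{The largest smooth links with uninformative inverse moments}

Our first result says that an exponentially small change of a cosine makes (\ref{silent}) hold exactly.

\begin{theorem}\label{link}
Fix $\eta\in(0,1)$ and put $\omega=\{(2+\eta)k\}^{1/2}$. For all large $k$ there is a $C^\infty$ function $\gamma_k:\R\to[-1,1]$ that satisfies (\ref{silent}) and
\[
\sup_{z\in\R}\Big|\frac{d^r}{dz^r}\{\gamma_k(z)-\cos\omega z\}\Big|\le C_re^{-ck},\qquad r=0,1,2,\ldots
\]
Here $c>0$ depends only on $\eta$, and $C_r$ only on $\eta$ and $r$.
\end{theorem}

The Hermite expansion of $\cos\omega z$ is concentrated near degree $\omega^2\approx2k$, although (\ref{silent}) mentions only degrees up to $k$. The next theorem shows that the factor two is forced.

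\begin{theorem}\label{double}
Fix $d\ge1$, $K>0$ and $\eta\in(0,1)$. There is $c>0$ such that, for all large $k$, every $u:\R^d\to\R$ with $|u(z)|\le K(1+|z|)$ satisfies
\[
\|\Pi_{(2-\eta)k}u\|\le e^{2k}\|\Pi_ku\|+e^{-ck}.
\]
\end{theorem}

\begin{corollary}\label{extremal}
Fix $d$, $s$ and $L$. The supremum of $\|g\|$ over centred $g:\R^d\to[-1,1]$ that satisfy $\|g\|_{(s)}\le L$ and (\ref{silent}) equals $\{1+o(1)\}L(2k)^{-s/2}$ as $k\to\infty$.
\end{corollary}

\section{The testing problem and its lower bounds}

\subsection{Hypotheses and conditions}

Let $\M_0$ be the family of regression functions in (\ref{null}). Fix $s,L>0$ and $K\ge2$. We use the following conditions.
\begin{itemize}
\item[A1.] The observations are $n$ independent copies of $(Y,Z)$, where $Y=m(Z)+\epsilon$ and $Z\sim N(0,I_p)$. The error is independent of $Z$, with mean zero and variance at most $2$. Its law is otherwise unknown.
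\item[A2.] Each $m_0\in\M_0$ has $|\beta|\le K$, $|m_0(x,w)|\le K(1+|\beta^\top x|+|w|)$ and $\|m_0\|_{(s+1)}\le K$.
\item[A3.] An estimate $\hat m\in\M_0$ can be computed in polynomial time from $\lfloor n/2\rfloor$ observations. For some $a_0>0$, it satisfies $P(\|\hat m-m\|\le n^{-a_0})\to1$ uniformly under the null, whenever $n\ge p^K$.
\end{itemize}
Condition A2 holds if the parameters and $G(0,0,\theta)$ are bounded and the derivatives of $G(\cdot,\cdot,\theta)$ of orders $1,\ldots,\lceil s+1\rceil$ are uniformly bounded. Condition A3 is used only for the upper bounds. For a linear null model with coefficients in a ball, least squares projected onto that ball satisfies it.

The null hypothesis is $H_0:m\in\M_0$. Let $\A_q(\rho)$ be the set of laws satisfying A1 with
\[
m=m_0+g(B^\top X,W),\quad m_0\in\M_0,\quad |g|\le1,\quad\|g\|_{(s)}\le L,\quad
\inf_{m'\in\M_0}\|m-m'\|\ge\rho .
\]
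The \emph{risk} of a test against a set of alternatives is its largest type I error plus its largest type II error on that set. Limits are taken along sequences with
\begin{equation}\label{regime}
p\to\infty,\qquad n=p^\kappa,\qquad\kappa_0\le\kappa\le p^{o(1)},
\end{equation}
where $\kappa_0$ is a constant. Thus $\kappa$ may be fixed or may diverge. Define
\[
\rho_\delta=L\Big(\frac{1-\delta}{4\kappa}\Big)^{s/2}\quad(0\le\delta<1),
\qquad\bar\rho=L(2\kappa)^{-s/2}.
\]

\subsection{Alternatives with an index structure}

We consider two restrictions on tests.

A \emph{statistical query test} chooses, possibly adaptively and at random, functions $\phi$ of one observation with values in $[0,1]$. For each it receives a number within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu=E\phi$. Its risk is evaluated for the least favourable admissible answers. This is the $\mathrm{VSTAT}(n)$ model of Feldman et al.\ (2017). It idealises multi-stage procedures built from sample averages, such as computing slice means, extracting eigenvectors, and evaluating a marked process along them.

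A statistic has \emph{order} $D$ if it is a sum of functions that each involve at most $D$ observations. These functions are arbitrary and may depend on the true null parameter. With that parameter given, kernel quadratic forms in the residuals have order two. The Cram\'er--von Mises statistics of Stute (1997) and Escanciano (2006) have order three.

\begin{theorem}\label{lower}
Assume A1 and A2, and fix $\delta\in[0,1)$ and $\tau\in(0,1)$. There is $\kappa_0$ such that the following holds under (\ref{regime}), for any $m_0\in\M_0$ and integers $1\le D\le p^{\delta+o(1)}$. There is a $C^\infty$ link $g$ such that, for all unit vectors $b\in\R^{p_1}$, the laws
\[
P_b:\quad Y=m_0(Z)+g(b^\top X)+\epsilon,\qquad\epsilon\sim N(0,1),
\]
belong to $\A_1((1-\tau)\rho_\delta)$. There is also a null law $P_0$ with regression function $m_0$ such that, writing $\bar P$ for the law of the sample when $b$ is uniformly distributed:
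\begin{itemize}
\item[(i)] every statistical query test with at most $e^D$ queries has risk at least $1-o(1)$ against $\{P_b\}$;
\item[(ii)] uniformly over statistics $T$ of order $D$ with $E_0T^2<\infty$,
\[
|\bar ET-E_0T|\le o(1)\,(\Var_0T)^{1/2};
\]
\item[(iii)] if $T_n$ has order $D$, and its moments under $P_0$ converge to those of a law determined by its moments, then $T_n$ converges to that law under both $P_0$ and $\bar P$.
\end{itemize}
\end{theorem}

In case (iii), rejecting when $T_n$ exceeds a continuity point of the limit law gives a test whose average power tends to its level.

\begin{remark}\rm
The proof uses only $n\le p^\kappa$, and $g$ depends on $(n,p)$ only through $\kappa$. Hence, if $n$ is bounded by a power of $p$, conclusions (i)--(iii) hold for one fixed smooth link, at a fixed positive distance from the null. For integer $s$, the derivatives of $g$ up to order $s$ are bounded by a constant multiple of $L$. The same rate therefore holds for classes defined by bounded derivatives.
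\end{remark}

\begin{remark}\rm
The link satisfies (\ref{silent}) with $k>2\kappa$. If $b\perp\beta$, conditioning on $g(b^\top X)$ shows that $E(X^{\otimes j}\mid Y,W)$ is the same under $P_b$ and $P_0$ for all $j\le k$. In particular, the inverse regression matrix used by Zhu et al.\ (2015) has the same population value under both laws. The missing direction cannot be recovered by a better choice of ridge, or by adding inverse moments of order up to $k$.
\end{remark}

\subsection{Alternatives without an index structure}

The benchmark is the unstructured problem. Here the lower bound applies to every test.

\begin{theorem}\label{unstructured}
Assume A1 and A2, and fix $\tau\in(0,1)$. There is $\kappa_0$ such that, under (\ref{regime}), every test has risk at least $1-\tau-o(1)$ against $\A_{p_1}((1-\tau)\bar\rho)$.
\end{theorem}

\section{Tests attaining the bounds and their properties}

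\subsection{Test statistic construction}

Compute $\hat m$ from half of the sample. On the remaining $n'$ observations, form the residuals $e_i=Y_i-\hat m(Z_i)$. For $\delta\in[0,1)$ and a small $\eta\in(0,1)$, put
\begin{equation}\label{tuning}
k=\Big\lfloor\frac{(2-\eta)\kappa}{1-\delta}\Big\rfloor,\qquad t_n=\exp\{-k(\log p)^{1/2}\}.
\end{equation}

The \emph{quadratic test} takes $\delta=0$ and rejects when $Q_n>t_n$, where
\[
Q_n=\frac1{n'(n'-1)}\sum_{i\ne j}e_ie_j\sum_{|\alpha|\le k}h_\alpha(Z_i)h_\alpha(Z_j).
\]
The inner sum is obtained by multiplying $p$ univariate polynomials truncated at degree $k$. Thus $Q_n$ costs $O(n^2pk^2)$ arithmetic operations.

The \emph{matrix test} uses more computation to reach higher degrees. Its matrices are of the type used for tensor principal component analysis by Hastings (2020); see also Wein et al.\ (2019). Put $D=\lceil p^\delta\rceil$. Let $\mathcal P_r$ be the space of homogeneous polynomials of degree $r$ in $y\in\R^p$, with orthonormal basis $y^\alpha/\sqrt{\alpha!}$. The adjoint $\partial_i^*$ of $\partial_i=\partial/\partial y_i$ is multiplication by $y_i$. For $I\in\{1,\ldots,p\}^l$, write $\partial_I=\partial_{i_1}\cdots\partial_{i_l}$. Let $H_j(z)$ be the symmetric tensor with $\langle H_j(z),v^{\otimes j}\rangle=h_j(v^\top z)$ for unit vectors $v$.
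\begin{itemize}
\item[{\it Step} 1.] For $0\le j\le k$, put $l=\lceil j/2\rceil$, $l'=\lfloor j/2\rfloor$ and $c_l=(D+l)!/D!$. Define
\[
A_j(z)=(c_lc_{l'})^{-1/2}\sum_{I,I'}H_j(z)_{I,I'}\,\partial_I^*\partial_{I'}:\ \mathcal P_{D+l'}\to\mathcal P_{D+l},
\]
where $I$ and $I'$ have lengths $l$ and $l'$. Let $A(z)$ be the direct sum of the symmetric matrices $\left(\begin{smallmatrix}0&A_j\\A_j^\top&0\end{smallmatrix}\right)$. Its size $N$ is at most $2(k+1)p^{D+k}$.
\item[{\it Step} 2.] Let $M$ be the least even integer with $M\ge\log N$. Take $M$ disjoint batches of $\lfloor n'/M\rfloor$ residuals. Let $\hat A^{(r)}$ be the average of $e_iA(Z_i)$ over batch $r$.
\item[{\it Step} 3.] Reject when the Frobenius norm $S_n$ of $\hat A^{(1)}\cdots\hat A^{(M)}$ exceeds $t_n^M$.
\end{itemize}
Under (\ref{regime}), $M\le p^{\delta+o(1)}$ and the test costs at most $\exp(p^{\delta+o(1)})$ operations. Given $\eta$, neither test uses $q$, $s$ or $L$.

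\subsection{Power study}

\begin{theorem}\label{upper}
Assume A1--A3, and fix $q\ge1$, $\delta\in[0,1)$ and $\tau\in(0,1)$. There are $\eta$ and $\kappa_0$ such that the following hold under (\ref{regime}).
\begin{itemize}
\item[(i)] The risk of the quadratic test tends to zero against $\A_q((1+\tau)\rho_0)$ and against $\A_{p_1}((1+\tau)\bar\rho)$.
\item[(ii)] The risk of the matrix test tends to zero against $\A_q((1+\tau)\rho_\delta)$.
\item[(iii)] Replace $\hat m$ by a given $m_0\in\M_0$. Then $T=\tr(\hat A^{(1)}\cdots\hat A^{(M)})$ has order $M$, and
\[
(E_PT-E_0T)/(\Var_0T)^{1/2}\to\infty
\]
uniformly over $P\in\A_q((1+\tau)\rho_\delta)$ and null laws $P_0$ with regression function $m_0$.
\end{itemize}
\end{theorem}

Part (iii) shows that Theorem \ref{lower}(ii) fails just above $\rho_\delta$. Note also that $\rho_0$ at sample size $n$ equals $\bar\rho$ at sample size $n^2$. This is the sense in which the index structure is worth a squaring of the sample size.

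For comparison, we record what exhaustive projection pursuit achieves. The argument is standard.

\begin{theorem}\label{search}
Assume A1--A3, fix $q$, and let $p\to\infty$ with $n\ge p^K$. For some $c>0$, a test based on
\[
\sup_{|\xi|\le n^{1/8}}\Big|\frac1{n'}\sum_ie_i\exp(\ii\xi^\top Z_i)\Big|
\]
has risk tending to zero against $\A_q(n^{-c})$.
\end{theorem}

\section{Discussions}

In the Gaussian setting studied here, Theorem \ref{search} shows that the data contain enough information to avoid the curse of dimensionality. Theorem \ref{lower} shows that statistical queries and low-order statistics cannot extract it uniformly over smooth links, for any $\delta<1$. These are worst-case results. They leave intact the good behaviour of adaptive-to-model tests when low-order inverse moments are informative. They show that such an assumption cannot be replaced by a bound on finitely many derivatives.

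Several limits should be kept in mind. We have not proved hardness for arbitrary algorithms. The constant is sharp within the class of low-order statistics, in the sense of standardised drift, but we do not claim that it is attained within the statistical query model. The constants are exact only for large $\kappa$, and we have not evaluated $\kappa_0$. The unknown error law is essential, since otherwise the residual variance would reveal the departure. Finally, the proofs use Gaussian covariates. Other designs remain open, as does the passage from $4\kappa$ to $2\kappa$ when $q$ grows.

\appendix
\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{link}}

We deform the axis slightly so that each upper level set of the cosine satisfies $k$ moment equations. The endpoints of such a set form two interlaced lattices, and the choice of $v$ in Step 2 is motivated by interlaced sampling (Kohlenberg, 1953). Below, $\poly(k)$ denotes a bound $Ck^C$, where $C$ depends only on $\eta$ and on the order of the derivatives involved. The norms $L^1$ and $L^2$ refer to Lebesgue measure.

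\medskip\noindent{\it Step 1: Hermite functions.}
Let $\psi_j$ be the orthonormal Hermite functions in $L^2(\R)$, so that $\psi_j$ is a polynomial of degree $j$ times $e^{-y^2/2}$. The unitary Fourier transform of $\psi_j$ is $(-\ii)^j\psi_j$. We also have (Thangavelu, 1993)
\[
-\psi_j''+y^2\psi_j=(2j+1)\psi_j,\qquad
\sum_{j\ge0}e^{-2tj}\psi_j(y)^2=C_te^{-y^2\tanh t}\quad(t>0),
\]
and $\sqrt2\,\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}$. Put $\psi=(\psi_0,\ldots,\psi_{k-1})^\top$. Since $\|f\|_{L^1}\le\sqrt\pi\|(1+y^2)^{1/2}f\|_{L^2}$, each derivative of $\psi$ has $L^1$ and $L^2$ norms at most $\poly(k)$.

Fix $t$ so small that $(2+\eta)\tanh t>2t$. As $|\psi(y)|^2\le C_t\exp(2tk-y^2\tanh t)$, there is $c_1>0$ with
\begin{equation}\label{decay}
|\psi(y)|\le Ce^{-c_1y^2}\qquad(|y|\ge\omega).
\end{equation}
The Fourier transform of $\psi$ obeys the same bound.

\medskip\noindent{\it Step 2: directions of deformation.}
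Let $\mathsf P$ be the orthogonal projection in $L^2$ onto frequencies in $[-\omega,\omega]$. Define the $\R^k$-valued function
\[
v=\mathsf P\{\psi'(y)\sin\omega y\}.
\]
Since $v$ is band-limited, $\sup|v^{(r)}|\le\omega^{r+1/2}\|v\|_{L^2}\le\poly(k)$. We claim that, for large $k$,
\begin{equation}\label{gram}
J:=\int vv^\top dy\ \ge\ I_k/(40k).
\end{equation}

Let $f=a^\top\psi$ with $|a|=1$. Then $\|yf\|_{L^2}^2\le2k$. Heisenberg's inequality $\|f'\|_{L^2}\|yf\|_{L^2}\ge1/2$ gives $\|f'\|_{L^2}^2\ge1/(8k)$. By (\ref{decay}), $f_1=\mathsf Pf'$ is exponentially close to $f'$ in $L^2$. The transform of $f_1\sin\omega y$ is
\[
\{\hat f_1(\xi-\omega)-\hat f_1(\xi+\omega)\}/(2\ii).
\]
The two terms are supported on $[0,2\omega]$ and $[-2\omega,0]$. Restriction to $[-\omega,\omega]$ retains the negative frequencies of $f_1$ in the first term and the positive frequencies in the second. Hence $\|\mathsf P(f_1\sin\omega y)\|_{L^2}=\|f_1\|_{L^2}/2$. This proves (\ref{gram}).

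\medskip\noindent{\it Step 3: solving the moment equations.}
For $a\in\R^k$ with $|a|\le e^{-c_1k}$, define
\[
f_a(y)=\psi\{y+a^\top v(y)\},\qquad s_l(a)=\int f_a(y)\sin(l\omega y)\,dy,
\]
\[
F(x,a)=\sum_{l\ge1}\frac{\sin l\omega x}{\sin\omega x}\,s_l(a).
\]
For large $k$, the map $y\mapsto y+a^\top v(y)$ has derivative in $[1/2,2]$. By the chain rule and a change of variable, each partial derivative of $f_a(y)$ in $(a,y)$ has $L^1$ norm at most $\poly(k)$. Integration by parts then bounds $s_l$ and each of its derivatives by $\poly(k)l^{-r}$, for any fixed $r$.

The ratio $\sin l\omega x/\sin\omega x$ is a polynomial in $\cos\omega x$, and its $r$th derivative in $x$ is bounded by $l(l\omega)^r$. Thus $F$ is smooth, and each of its partial derivatives is bounded by $\poly(k)$. It is even in $x$ and has period $\Delta=2\pi/\omega$.

By (\ref{decay}), $|s_l(0)|\le C\exp(-c_1l^2\omega^2)$. Since $\omega^2\ge2k$,
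\[
|F(x,0)|\le Ce^{-2c_1k}.
\]
Next, because $\mathsf Pv=v$,
\[
\partial_as_l(0)=\int\mathsf P\{\psi'(y)\sin l\omega y\}\,v^\top dy .
\]
For $l=1$ this is $J$. For $l\ge2$, only frequencies of $\psi'$ of modulus at least $(l-1)\omega$ contribute. By (\ref{decay}), the norm is then at most $\poly(k)\,l\exp\{-2c_1k(l-1)^2\}$. Summing over $l$ and using the bound on second derivatives, we get
\[
\|\partial_aF(x,a)-J\|\le\poly(k)e^{-c_1k}.
\]

By (\ref{gram}), for large $k$ the map $a\mapsto a-J^{-1}F(x,a)$ is a contraction of the ball $|a|\le e^{-c_1k}$ into its interior. Let $a(x)$ be its fixed point, so that $F(x,a(x))=0$. By uniqueness, $a(\cdot)$ is even and $\Delta$-periodic. By the implicit function theorem it is smooth, with each derivative bounded by $\poly(k)$. The Landau--Kolmogorov inequality now gives
\[
\sup|a^{(r)}|\le C_r(\sup|a|\cdot\sup|a^{(2r)}|)^{1/2}\le\poly(k)e^{-c_1k/2}.
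\]

\medskip\noindent{\it Step 4: the link.}
Put $\zeta(y)=y+a(y)^\top v(y)$. This is an increasing diffeomorphism of $\R$. Both $\zeta$ and its inverse are exponentially close to the identity, together with every derivative. Hence
\[
\gamma_k(z)=\cos\{\omega\zeta^{-1}(z)\}
\]
satisfies the stated derivative bounds.

For $0<x<\Delta/2$, the set $\{\gamma_k>\cos\omega x\}$ is the union of the intervals $(\zeta(\nu\Delta-x),\zeta(\nu\Delta+x))$ over $\nu\in\mathbb Z$. Since $a(\nu\Delta\pm x)=a(x)$, Poisson summation gives
\begin{align*}
\int_{\{\gamma_k>\cos\omega x\}}\psi'(z)\,dz
&=\sum_\nu\{f_{a(x)}(\nu\Delta+x)-f_{a(x)}(\nu\Delta-x)\}\\
&=\frac4\Delta\sin(\omega x)F(x,a(x))=0 .
\end{align*}
For $1\le j\le k$, the function $h_j\varphi=-(h_{j-1}\varphi)'/\sqrt j$ is a linear combination of the components of $\psi'$. Therefore $E[h_j(U)I\{\gamma_k(U)>t\}]=0$ for $|t|<1$. Letting $t\downarrow-1$ and using $Eh_j(U)=0$ extends this to all $t$, which proves (\ref{silent}). \qed

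\subsection{Proofs of Theorem \ref{double} and Corollary \ref{extremal}}

We use the transform of Bargmann (1961). For $\zeta\in\mathbb C^d$, put
\[
\Phi(\zeta)=E\{u(U)e^{\zeta^\top U-\zeta^\top\zeta/2}\}=\sum_\alpha\langle u,h_\alpha\rangle\frac{\zeta^\alpha}{\sqrt{\alpha!}},
\qquad\Psi(\zeta)=e^{\zeta^\top\zeta/4}\Phi(\zeta).
\]
For $\zeta=x+\ii y$ we have $|\Phi(\zeta)|\le e^{|y|^2/2}E|u(U+x)|$. Hence
\[
|\Psi(\zeta)|\le C(1+|\zeta|)e^{|\zeta|^2/4}.
\]
Let $\Psi_j$ be the homogeneous part of $\Psi$ of degree $j$, and write $|\zeta|^2=2kt$. Cauchy's estimate on the sphere of radius $\sqrt{2k}$ gives
\[
|\Psi_j(\zeta)|\le C\sqrt k\,e^{k/2}t^{j/2}.
\]
For $j\le k$, $\Psi_j$ is unchanged if $u$ is replaced by $\Pi_ku$. The transform of $\Pi_ku$ is at most $\|\Pi_ku\|e^{|\zeta|^2/2}$ in modulus, by Cauchy--Schwarz. Thus we also have $|\Psi_j(\zeta)|\le e^{3k/2}\|\Pi_ku\|t^{j/2}$ for $j\le k$.

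Sum these bounds for $t\le t_0=1-\eta/4$. This yields
\[
|\Phi(\zeta)|e^{-|\zeta|^2/2}\le|\Psi(\zeta)|e^{-kt/2}
\le Ce^{3k/2}\|\Pi_ku\|+C\sqrt k\exp\Big\{\frac k2(1-t+\log t)\Big\}.
\]
Here $1-t+\log t\le1-t_0+\log t_0<0$. By orthogonality of the monomials,
\[
\pi^{-d}\int_{|\zeta|^2\le2kt_0}|\Phi(\zeta)|^2e^{-|\zeta|^2}\,dx\,dy
=\sum_j\|u_j\|^2P(\Gamma_{j+d}\le2kt_0),
\]
where $\Gamma_r$ is a gamma variable with shape $r$ and scale one. For large $k$, the probability is at least $1/2$ whenever $j\le(2-\eta)k$. The ball has volume $O(k^d)$. Absorbing the polynomial factors proves Theorem \ref{double}.

For the corollary, Theorem \ref{double} and (\ref{tail}) give $\|g\|\le e^{-ck}+L\{(2-\eta)k\}^{-s/2}$ for every admissible $g$. Conversely, the squared Hermite coefficients of $\cos\omega z$ are $e^{-\omega^2}\omega^{2j}/j!$ for even $j$ and zero for odd $j$. Its variance therefore tends to $1/2$, and its squared Sobolev seminorm is asymptotic to $\omega^{2s}/2$. By Theorem \ref{link} and (\ref{tail}), the same holds for $\gamma_k$. Hence
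\begin{equation}\label{g}
g=\frac{L\{\gamma_k-E\gamma_k(U)\}}{\|\gamma_k\|_{(s)}}
\quad\text{satisfies}\quad
\|g\|\sim L\{(2+\eta)k\}^{-s/2},\quad\sup|g|\to0 .
\end{equation}
Regarded as a function of the first coordinate of $\R^d$, it is admissible. Let $\eta\downarrow0$. \qed

\subsection{Proof of Theorem \ref{lower}}

Given the link, the argument is the moment-matching method of Diakonikolas et al.\ (2017) and Damian et al.\ (2024). The moment bound for queries follows Brennan et al.\ (2021).

Take $k=\lceil(2+\eta)\kappa/(1-\delta)\rceil$ and $g$ as in (\ref{g}). Since $\Pi_kg=0$, applying $I-\Pi_k$ and using A2 gives
\[
\|m_0+g(b^\top X)-m'\|\ge\|g\|-2Kk^{-(s+1)/2}\qquad(m'\in\M_0).
\]
Choose $\eta$ small and then $\kappa_0$ large. Then the right side is at least $(1-\tau)\rho_\delta$, and $\sup|g|\le1/4$.

Let $P_0$ have regression function $m_0$ and error $g(U)+\epsilon$, where $U$ and $\epsilon$ are standard normal, independent of each other and of $Z$. This law satisfies A1. With $r=Y-m_0(Z)$,
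\[
\ell_b:=\frac{dP_b}{dP_0}=\ell(b^\top X,r),\qquad
\ell(z,r)=\frac{\varphi\{r-g(z)\}}{E\varphi\{r-g(U)\}}.
\]
Convexity of the chi-squared divergence gives $E_0(\ell_b-1)^2\le e^{1/4}-1<1$. The function $\ell(z,r)$ depends on $z$ only through $g(z)$. By (\ref{silent}), it has an expansion $1+\sum_{j>k}w_j(r)h_j(z)$. Therefore
\[
\chi(b,b'):=E_0\{(\ell_b-1)(\ell_{b'}-1)\}=\sum_{j>k}E_0w_j^2\,(b^\top b')^j,
\qquad|\chi(b,b')|\le|b^\top b'|^k.
\]
For independent uniform $b,b'$ and $t\ge2$, we have $E|b^\top b'|^t\le(t/p_1)^{t/2}$. Since $Dk\le p^{\delta+o(1)}$, it follows that for large $p$,
\begin{equation}\label{moment}
n^jE|\chi(b,b')|^j\le\{n(2Dk/p_1)^{k/2}\}^j\le\vartheta^j\quad(1\le j\le2D),
\qquad\vartheta=p^{-\eta\kappa/3}\to0 .
\end{equation}

For (ii), expand the product of the terms $1+(\ell_b-1)$ over the observations and average over $b$. The Hoeffding component of order $j$ of the resulting likelihood ratio has squared norm $\binom njE\chi(b,b')^j$. A statistic of order $D$ has no Hoeffding component above order $D$. Thus
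\[
|\bar ET-E_0T|^2\le\Var_0T\sum_{j=1}^D\vartheta^j .
\]
For (iii), apply (ii) to $T_n^j$ for each fixed $j$. This statistic has order $jD\le p^{\delta+o(1)}$ and bounded null variance. The method of moments completes the argument.

For (i), fix a query $\phi$, and let $\mu_b$ and $\mu_0$ be its means under $P_b$ and $P_0$. If $\Var_0\phi=0$, they agree. Otherwise put $\tilde\phi=(\phi-\mu_0)/(\Var_0\phi)^{1/2}$ and $j=2D$. With $db$ denoting the uniform law, Cauchy--Schwarz in $L^2(P_0^{\otimes j})$ gives
\[
\int(E_b\tilde\phi)^j\,db=\Big\langle\tilde\phi^{\otimes j},\int(\ell_b-1)^{\otimes j}db\Big\rangle
\le\{E\chi(b,b')^j\}^{1/2}\le(\vartheta/n)^D.
\]
By Markov's inequality, outside a set of $b$ of measure at most $(9\vartheta)^D$,
\[
9n(\mu_b-\mu_0)^2\le\mu_0(1-\mu_0)\le\mu_b(1-\mu_b)+|\mu_b-\mu_0|.
\]
This implies that $\mu_0$ is an admissible answer under $P_b$.

Now fix the random seed of a test and answer each query by its null mean. This determines at most $e^D$ queries. All these answers are admissible under $P_b$, except for a set of $b$ of measure at most $(9e\vartheta)^D=o(1)$. The test then makes the same decision under $P_b$ and $P_0$. Averaging over the seed and $b$ proves (i). \qed

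\subsection{Proof of Theorem \ref{unstructured}}

Take $k=\lceil(2+\eta)\kappa\rceil$. Let $f_j(z)=\langle\Xi_j,(z/|z|)^{\otimes j}\rangle$, where the tensor $\Xi_j$ has independent standard normal entries. This Gaussian field has covariance $\varrho^j$, where $\varrho=z^\top z'/(|z||z'|)$. For a small fixed $a>0$, put
\[
g=\sin(af_k)/(e^{-a^2}\sinh a^2)^{1/2}.
\]
Its covariance is
\[
\frac{\sinh(a^2\varrho^k)}{\sinh a^2}=\sum_{l\ \mathrm{odd}}w_l\varrho^{lk},
\qquad w_l=\frac{a^{2l}}{l!\sinh a^2},
\]
which is at most $|\varrho|^k$ in modulus. For independent normal arguments, $E\varrho^{2k}\le(2k/p)^k$.

We first control the norms of $g$. It is bounded and $\varrho\to0$ in probability, so $\Var(\|g\|^2)\to0$. Hence $\|g\|^2\to1$ in probability and in mean. The projection $\Pi=\Pi_{(1-\eta)k}$ has rank at most $(2p)^{(1-\eta)k}$. Cauchy--Schwarz for the Hilbert--Schmidt inner product gives
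\[
E\|\Pi g\|^2\le(2p)^{(1-\eta)k/2}(2k/p)^{k/2}\to0 .
\]

To bound the Sobolev seminorm, let $\mathcal L=-\sum_i\partial^2/\partial z_i^2+z^\top\nabla$, so that $\mathcal Lu_j=ju_j$. Put $R=p/|z|^2$ and $t=\lceil s/2\rceil$. If $V$ is a spherical harmonic of degree $j$ in $z/|z|$, then for $0\le i<t$,
\[
\mathcal L(R^iV)=p^{-1}\{j(j+p-2)+2i(p-2-2i)\}R^{i+1}V-2iR^iV .
\]
For large $p$, these functions have square-integrable weak derivatives of order two, so the identity holds in $L^2$. The absolute values of the two coefficients sum to at most $j+j^2/p+4t$. The variable $R$ is independent of $Z/|Z|$, and each of its fixed moments tends to one. Harmonics of different degrees remain orthogonal after multiplication by radial functions. Hence, uniformly in $j$,
\[
\|\mathcal L^tf_j\|\le\{1+o(1)\}(j+j^2/p+4t)^t\|f_j\|.
\]
H\"older's inequality gives $\|f_j\|_{(s)}^2\le\|\mathcal L^tf_j\|^{s/t}\|f_j\|^{2-s/t}$. An expected squared seminorm is linear in the covariance, and $k^2\le p$ eventually. Therefore
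\[
E\|g\|_{(s)}^2=\sum_lw_lE\|f_{lk}\|_{(s)}^2\le\{1+o(1)\}(k+1+4t)^s\sum_lw_ll^{2s}\le(1+\eta)k^s,
\]
provided that $a$ is small and $\kappa_0$ is large.

The variable $k^{-s}\|g\|_{(s)}^2-(1-\eta)^s\|g-\Pi g\|^2$ is nonnegative and has mean $O(\eta)$. By Markov's inequality, with probability at least $1-O(\sqrt\eta)-o(1)$,
\[
\|g\|_{(s)}^2\le(1+\sqrt\eta)k^s\quad\text{and}\quad\|g-\Pi g\|\ge1-\eta .
\]
Put $\lambda=L\{(1+\sqrt\eta)k^s\}^{-1/2}$ and $Y=m_0(Z)+\lambda g(Z)+\epsilon$, with $m_0\in\M_0$ and standard normal $\epsilon$. On the above event, the distance from $\M_0$ is at least $\lambda(1-\eta)-2K\{(1-\eta)k\}^{-(s+1)/2}$. For small $\eta$ and large $\kappa_0$, this law therefore belongs to $\A_{p_1}((1-\tau)\bar\rho)$ with prior probability at least $1-\tau-o(1)$.

Finally, given the covariates, $(f_k(Z_i))_{i\le n}$ is normal with a covariance matrix $\Sigma$ that has unit diagonal. Moreover,
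\[
E\|\Sigma-I_n\|_F^2\le n^2(2k/p)^k\to0 .
\]
Its law thus approaches $N(0,I_n)$ in total variation, in probability over the covariates. So the mixture law of the data approaches a null law whose error is $\lambda\sin(aU)/(e^{-a^2}\sinh a^2)^{1/2}+\epsilon$. This error has mean zero and variance $1+\lambda^2\le2$. The risk bound follows. \qed

\subsection{Proof of Theorem \ref{upper}}

Condition on $\hat m$ and put $u=m-\hat m$. By A2, $E(e^2\mid Z)=u(Z)^2+\Var\,\epsilon$ is bounded in $L^2$. Under the null we may assume $\|u\|\le n^{-a_0}$. From (\ref{tuning}), for every fixed $C\ge1$,
\begin{equation}\label{scales}
C^k=n^{o(1)},\qquad t_n=n^{-o(1)},\qquad C^kt_n\to0 .
\end{equation}

We first show that, for small $\eta$ and large $\kappa_0$, each alternative in the theorem satisfies
\begin{equation}\label{signal}
\|\Pi_ku\|\ge e^{-3k}.
\end{equation}
Suppose not. In the index case, $u$ depends on at most $d=q+p_2+2$ orthonormal linear forms and has at most linear growth in them. Theorem \ref{double}, (\ref{tail}) and A2 give
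\[
\|u\|\le e^{-k}+e^{-ck}+L\{(2-\eta)k\}^{-s/2}+2Kk^{-(s+1)/2}<(1+\tau)\rho_\delta .
\]
In the unstructured case, with $\delta=0$,
\[
\|u\|\le e^{-3k}+Lk^{-s/2}+2Kk^{-(s+1)/2}<(1+\tau)\bar\rho .
\]
Both contradict the separation, since $\hat m\in\M_0$.

\medskip\noindent{\it Proof of (i).}
We have $EQ_n=\|\Pi_ku\|^2$. The polynomial kernel in $Q_n$ has degree at most $2k$ and squared norm $\binom{p+k}k\le(2p)^k$. The variance formula for U-statistics, Cauchy--Schwarz and hypercontractivity give
\[
\Var\,Q_n\le\frac{C3^k}n+\frac{C9^k(2p)^k}{n^2}\le n^{-\eta+o(1)}.
\]
Chebyshev's inequality, (\ref{scales}) and (\ref{signal}) prove (i).

\medskip\noindent{\it Proof of (ii).}
On $\mathcal P_r$ we have $\sum_i\partial_i^*\partial_i=r$ and $\sum_i\partial_i\partial_i^*=r+p$. Iterating over tuples of length $l$ gives
\begin{equation}\label{fock}
\sum_I\partial_I^*\partial_I=c_l\ \text{ on }\mathcal P_{D+l},\qquad
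\sum_I\partial_I\partial_I^*=\prod_{i=0}^{l-1}(p+D+i)\le c_l\Big(\frac{2p}D\Big)^l\ \text{ on }\mathcal P_D .
\end{equation}
The map $T\mapsto\langle T,H_j\rangle$ is an isometry from symmetric tensors onto the Hermite component of degree $j$. Hence $T_j=E\{u(Z)H_j(Z)\}$ has Frobenius norm $\|u_j\|$.

Put $\bar A_j=E\{eA_j(Z)\}$, $\bar A=E\{eA(Z)\}$ and $\mu=\|\bar A\|_{\rm op}$. Cauchy--Schwarz and the first identity in (\ref{fock}) give $\|\bar A_j\|_{\rm op}\le\|u_j\|$.

For the reverse bound, let $v$ be a unit vector and $\pi_r=(v^\top y)^r/\sqrt{r!}$. Then $\pi_r$ has norm one and $\partial_i\pi_r=\sqrt r\,v_i\pi_{r-1}$. Thus
\[
\langle\pi_{D+l},\bar A_j\pi_{D+l'}\rangle=\langle T_j,v^{\otimes j}\rangle .
\]
By the theorem of Banach (1938), a symmetric tensor has $\max_v|\langle T,v^{\otimes j}\rangle|=\max|\langle T,v_1\otimes\cdots\otimes v_j\rangle|$, with both maxima over unit vectors. In a suitable orthonormal basis, $T_j$ has at most $d^j$ nonzero entries. So this maximum is at least $d^{-j/2}\|u_j\|$, and
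\begin{equation}\label{mu}
(k+1)^{-1/2}d^{-k/2}\|\Pi_ku\|\le\mu\le\|\Pi_ku\| .
\end{equation}

The second moment matrix of the entries of $H_j(Z)$ is the projection onto symmetric tensors, and so is at most the identity. By (\ref{fock}), every $f\in\mathcal P_{D+l'}$ satisfies
\[
E|A_j(Z)f|^2\le(c_lc_{l'})^{-1}\sum_{I,I'}|\partial_I^*\partial_{I'}f|^2\le(2p/D)^l|f|^2 .
\]
The transpose obeys the same bound. Applying Cauchy--Schwarz and hypercontractivity to each coordinate of $A(Z)f$, we obtain
\[
E\{e^2A(Z)^2\}\le C3^k(2p/D)^{(k+1)/2}I\le p^{1/2}n^{1-\eta/2+o(1)}I .
\]
Consequently $E(\hat A^{(r)})^2\le(\mu^2+\nu)I$, where $\nu=Mp^{1/2}n^{-\eta/2+o(1)}$. Since $M\le p$ eventually, taking $\kappa_0\ge11/\eta$ ensures $M\nu\le n^{-\eta/4}$. By independence of the batches, for every unit vector $f$,
\begin{equation}\label{product}
E|\hat A^{(1)}\cdots\hat A^{(M)}f|^2\le(\mu^2+\nu)^M .
\end{equation}

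Under the null, sum (\ref{product}) over an orthonormal basis and use $N\le3^M$. This gives
\[
ES_n^2\le\{3(n^{-2a_0}+\nu)\}^M=o(t_n^{2M}),
\]
so the type I error tends to zero.

Under an alternative, (\ref{scales}), (\ref{signal}) and (\ref{mu}) give $\mu\ge2t_n$ and $M\nu/\mu^2\to0$. Let $f$ be a unit eigenvector of $\bar A$ with eigenvalue $\pm\mu$. As $M$ is even, $f^\top\hat A^{(1)}\cdots\hat A^{(M)}f$ has mean $\mu^M$. By (\ref{product}), its second moment is at most $\{1+o(1)\}\mu^{2M}$. Hence $S_n\ge\mu^M/2>t_n^M$ with probability tending to one. All bounds are uniform over the alternatives.

\medskip\noindent{\it Proof of (iii).}
Each summand of $T$ involves one observation from each batch. Under $P_0$ we have $\bar A=0$, so $E_0T=0$ and $E_0T^2\le N^2\nu^M\le(9\nu)^M$. Under $P$ we have $E_PT=\tr\bar A^M\ge\mu^M$. The claim follows from $\mu^2/\nu\to\infty$. \qed

\subsection{Proof of Theorem \ref{search}}

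Condition on $\hat m$ and keep the notation $u$ and $d$. Fix $0<c_2<\min(a_0,1/8)$, and reject when the supremum exceeds $n^{-c_2}$. By symmetrisation and the contraction inequality for Rademacher averages,
\[
E\sup_{|\xi|\le n^{1/8}}\Big|\frac1{n'}\sum_ie_i\exp(\ii\xi^\top Z_i)-E\{u(Z)\exp(\ii\xi^\top Z)\}\Big|
\le Cn^{1/8}\sqrt{p/n}\le Cn^{-1/8}.
\]
So the type I error tends to zero. The test also rejects with probability tending to one whenever the population supremum exceeds $2n^{-c_2}$.

Suppose the population supremum is at most $2n^{-c_2}$, and regard $u$ as a function on $\R^d$. For $1\le r\le n^{1/8}$, we have $\|\varphi(u-\Pi_ru)\|_{L^2}\le Cr^{-s/2}$ and $\|\nabla(\varphi\Pi_ru)\|_{L^2}\le C\sqrt r$. Splitting Plancherel's integral at $|\xi|=r$ gives
\[
\|u\varphi\|_{L^2}\le C(r^{d/2}n^{-c_2}+r^{-s/2}+r^{-1/2}).
\]
By H\"older's inequality and the linear growth of $u$,
\[
\|u\|^2\le\Big(\int u^2\varphi^2\Big)^{1/3}\Big(\int u^2\varphi^{1/2}\Big)^{2/3}\le C\|u\varphi\|_{L^2}^{2/3}.
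\]
Taking $r=n^{c_2/d}$ yields $\|u\|<n^{-c}$ for some $c>0$ and all large $n$. This is impossible on $\A_q(n^{-c})$. \qed

\section*{References}
\begin{description}
\item Banach, S. (1938). \"Uber homogene Polynome in $(L^2)$. {\it Studia Mathematica}, {\bf 7}, 36--44.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. {\it Communications on Pure and Applied Mathematics}, {\bf 14}, 187--214.
\item Bierens, H. J. (1982). Consistent model specification tests. {\it Journal of Econometrics}, {\bf 20}, 105--134.
\item Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. {\it Conference on Learning Theory}.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
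\item Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
\item Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. {\it Conference on Learning Theory}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it IEEE Symposium on Foundations of Computer Science}.
\item Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. {\it Econometric Theory}, {\bf 22}, 1030--1051.
\item Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. {\it Journal of the ACM}, {\bf 64}, Article 8.
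\item Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. {\it The Annals of Statistics}, {\bf 33}, 840--870.
\item Guo, X., Wang, T. and Zhu, L. X. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it Journal of the Royal Statistical Society: Series B}, {\bf 78}, 1013--1035.
\item Hastings, M. B. (2020). Classical and quantum algorithms for tensor principal component analysis. {\it Quantum}, {\bf 4}, 237.
\item Ingster, Yu. I. and Suslina, I. A. (2005). On estimation and detection of smooth function of many variables. {\it Mathematical Methods of Statistics}, {\bf 14}, 299--331.
\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kohlenberg, A. (1953). Exact interpolation of band-limited functions. {\it Journal of Applied Physics}, {\bf 24}, 1432--1436.
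\item Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\item Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. {\it Journal of Econometrics}, {\bf 143}, 103--122.
\item Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. {\it Advances in Neural Information Processing Systems}, {\bf 34}.
\item Stute, W. (1997). Nonparametric model checks for regression. {\it The Annals of Statistics}, {\bf 25}, 613--641.
\item Stute, W. and Zhu, L. X. (2002). Model checks for generalized linear models. {\it Scandinavian Journal of Statistics}, {\bf 29}, 535--545.
\item Tan, F., Tang, S. and Zhu, L. X. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
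\item Tan, F. and Zhu, L. X. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. {\it The Annals of Statistics}, {\bf 47}, 1960--1994.
\item Thangavelu, S. (1993). {\it Lectures on Hermite and Laguerre Expansions}. Princeton University Press.
\item Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it Journal of Econometrics}, {\bf 75}, 263--289.
\item Zhu, X., Guo, X. and Zhu, L. X. (2015). An adaptive-to-model test for partially parametric single-index models. arXiv:1510.07144.
\end{description}

\end{document}
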